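# Uniqueness of expectile GEE growth curves, with a sharp correlation threshold under dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized expectile estimating equations (GEEE) combine asymmetric least squares with a working correlation. They are not in general the gradient of a loss, so they need not define an estimator. Here, we study when they have exactly one root. With unrestricted regressors, uniqueness at level $\tau$ is guaranteed exactly when the largest canonical correlation of the working covariance is below $2\sqrt{\tau(1-\tau)}$. Polynomial growth curves behave much better. On a common visit schedule, the root is unique at every level for every mixture of AR(1) correlations, and also for signed mixtures whose negative components are the more persistent ones. Under monotone dropout a sharp threshold appears: for a curve with $p$ coefficients and at least $p+2$ visits, an AR(1) working correlation with parameter $\alpha\ge0$ guarantees uniqueness if and only if $\alpha\le1/p$. Above the threshold, false roots can persist in large samples from correctly specified models.

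**Keywords:** Expectile regression, GEE, working correlation, growth curve, dropout, multiple roots.

## 1 Introduction

Longitudinal studies are often summarized by growth curves. Expectile curves (Newey and Powell, 1987) extend this summary from the mean to the tails of the response. Fitting them raises two practical issues: 1. Visits of the same subject are correlated; and 2. Subjects leave before the study ends.

Barry, Oualkacha and Charpentier (2018) addressed the first issue by inserting the expectile score into the generalized estimating equations (GEE) of Liang and Zeger (1986). They defined the GEEE estimator as the solution of the resulting system. In their application, they fitted quadratic curves with an AR(1) working correlation to a six-visit trial with dropout.

Does this system have one solution? At $\tau=1/2$ it is linear, and under working independence it minimizes a strictly convex loss. Otherwise it is piecewise linear with a nonsymmetric Jacobian, and neither argument applies.

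Multiple roots are a familiar concern for estimating equations (Small, Wang and Yang, 2000). The asymptotic theory of GEE handles them by constructing a consistent sequence of roots (Xie and Yang, 2003; Balan and Schiopu-Kratina, 2005). This does not say whether a given data set determines a single curve. To our knowledge, that question has not been studied for the GEEE.

For growth curves, the question leads to counting the sign changes of $V^{-1}P$, where $V$ is the working covariance and $P$ is a polynomial. The closest published results that we know concern constant $P$. Alfonsi, Schied and Slynko (2012) proved that $V^{-1}\mathbf 1\ge0$ for convex decreasing kernels, and Schied and Strehle (2019) described the shape of its continuous analogue for completely monotone kernels. We need all degrees, and we also allow kernels that are neither positive nor monotone.

Several of our tools are borrowed. Sign conditions on minors are a known route to injectivity (Müller et al., 2016). We add a second dimension to the time axis by a discrete form of the extension technique of Kwaśnicki and Mucha (2018). We then count nodal domains in the spirit of Frank and Lenzmann (2013) and Fomin (2001). The dropout proof uses the discrete harmonicity of the Vandermonde determinant (König, O'Connell and Roch, 2002).

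Our main contributions are: 1. Finding the exact uniqueness condition for unrestricted regressors; 2. Proving uniqueness at all levels for growth curves on a common schedule, with a converse that settles several standard correlation families; 3. Deriving the threshold $\alpha=1/p$ under dropout; and 4. Showing that false roots can survive as the sample grows.

In Section 2, we introduce the model. In Section 3, we state the uniqueness properties. In Section 4, we apply them to the layout of the labor pain trial. Section 5 concludes. The proofs are in the **supplementary material** that follows the references.

## 2 Models and Methods

**Notations.** For $\tau\in(0,1)$, let $\tau_-=\min(\tau,1-\tau)$ and $\tau_+=1-\tau_-$. The expectile score is $\varphi_\tau(u)=|\tau-\mathbb 1(u\le0)|\,u$, applied to vectors entrywise. For a matrix or vector $X$, $X_I$ is formed by the rows in $I$. Sign changes of a vector are counted after deleting its zeros.

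### 2.1 GEEE for longitudinal data

Subject $i$ has response vector $y_i$, regressor matrix $X_i$ with $p$ columns, and positive definite working covariance $V_i$. With a constant variance function, the GEEE at level $\tau$ is

$$
S(\beta)=\sum_{i=1}^n X_i^{\mathsf T}V_i^{-1}\varphi_\tau(y_i-X_i\beta)=0. \tag{1}
$$

We hold the $V_i$ fixed, as when the correlation parameter is prescribed or taken from a preliminary fit. The stacked design always has rank $p$.

### 2.2 GEEE for growth curves

In a growth curve, the regressor at time $t$ is $x(t)=(1,t,\dots,t^{p-1})^{\mathsf T}$. When each treatment arm has its own curve, (1) splits into one such system per arm.

A *visit pattern* is a finite set of times together with a working covariance. We call a finite family of patterns *well posed* if (1) has exactly one root for every sample of subjects with these patterns, every set of responses and every $\tau\in(0,1)$.

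## 3 Uniqueness properties

### 3.1 Uniqueness for unrestricted regressors

We begin with a benchmark.

**A1.** All subjects have $m\ge2$ visits and the same working covariance $V$.

Let $c(V)$ be the largest canonical correlation between two disjoint sets of visits. That is, $c(V)$ is the maximum of $a^{\mathsf T}Vb/\sqrt{a^{\mathsf T}Va\;b^{\mathsf T}Vb}$ over nonzero vectors with disjoint supports.

**Theorem 1.** *Assume **A1** and fix $\tau$. Equation (1) has exactly one root for all $n$, $p$, designs and responses if and only if*
$$c(V)<2\sqrt{\tau(1-\tau)}.$$

At $\tau=0.9$, the guarantee is lost as soon as one working correlation reaches $0.6$. Only a diagonal $V$ is safe at all levels.

### 3.2 Uniqueness for a common schedule

Now assume that the following hold.

**B1.** The model is a growth curve. All subjects are seen at times $t_1<\dots<t_m$, with $m\ge p$. Their common design matrix is $X$.

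**B2.** Their common working covariance is positive definite and has the form
$$
V_{jk}=\int_{[0,\infty)}e^{-\lambda|t_j-t_k|}\,\nu(d\lambda)+\sigma_j^2\,\mathbb 1(j=k),\qquad \sigma_j^2\ge0 .
$$
Here $\nu$ is a finite signed measure that is nonpositive on $[0,\lambda_*)$ and nonnegative on $[\lambda_*,\infty)$, for some $\lambda_*\in[0,\infty]$.

Condition **B2** covers independence, exchangeable correlation of either sign, and AR(1) correlation with $\alpha\ge0$. It covers all completely monotone correlations, with or without measurement error, including the model of Diggle (1988) with exponential serial correlation. It also covers correlations that become negative, such as $2e^{-3s/2}-e^{-s}$.

Let $\widehat\mu_j$ be the sample $\tau$-expectile of the responses at visit $j$.

**Theorem 2.** *Assume **B1** and **B2**.*

*(a) If $P$ is a polynomial of degree $k$, then $V^{-1}(P(t_1),\dots,P(t_m))^{\mathsf T}$ has at most $k$ sign changes.*

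*(b) For every $\tau$ and all responses, (1) has exactly one root $\widehat\beta_\tau$. Moreover,*
$$
\widehat\beta_\tau=\sum_{|I|=p}\omega_I\,X_I^{-1}\widehat\mu_I,\qquad \omega_I\ge0,\quad \sum_I\omega_I=1. \tag{2}
$$

*(c) Part (b) remains true if a random-coefficient term $X\Gamma X^{\mathsf T}$, with $\Gamma$ positive semidefinite, is added to $V$. It also remains true if the scores are multiplied by weights $w_{ij}\ge0$ with $\sum_iw_{ij}>0$ for each $j$, and the $\widehat\mu_j$ are the weighted expectiles.*

By (2), the fitted curve is an average of the polynomials that interpolate the visit-wise expectiles at $p$ visits. Increasing expectiles therefore never produce a negative fitted slope when $p=2$. Convex expectiles never produce a negative quadratic coefficient when $p=3$.

Formula (2) also gives, for every $\beta$,
$$\|\widehat\beta_\tau-\beta\|\le C\max_j|\widehat\mu_j-x(t_j)^{\mathsf T}\beta|,$$
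where $C$ depends only on $p$ and the schedule. In a correctly specified model with independent, identically distributed subjects and finite variances, the estimator is thus $\sqrt n$-consistent however the data are used to choose $V$ within **B2**.

The next theorem shows that a restriction on the working correlation is needed.

**Theorem 3.** *Let $V_{jk}=r(|t_j-t_k|)$, with $r(0)=1$, be positive definite on every schedule, and put $\gamma(s)=\{1-r(s)\}/s$. If every common schedule is well posed for every $p$, then $\gamma$ is completely monotone on $(0,\infty)$. If every three-visit schedule is well posed for $p=2$, then $\gamma$ is nonincreasing.*

Together, Theorems 2 and 3 classify the following families.

| Correlation function $r(s)$ | Well posed for all schedules and degrees |
|---|---|
| Damped exponential $\alpha^{s^\theta}$, $0<\alpha<1$, $0<\theta\le2$ (Muñoz et al., 1992) | exactly when $\theta\le1$ |
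| Matérn | exactly when the smoothness is at most $1/2$ |
| $c_1\alpha_1^s+c_2\alpha_2^s$, $0<\alpha_2<\alpha_1<1$ | exactly when $c_2\ge0$ |

### 3.3 Uniqueness under monotone dropout

Dropout changes the answer, because (1) inverts a different matrix for each length of follow-up.

**C1.** The model is a growth curve with $p\ge2$. Subject $i$ is seen at times $1,\dots,m_i$, where $m_i$ can be any integer from $1$ to $m$, and $m\ge p$.

**C2.** The working correlation is $(V_i)_{st}=\alpha^{|s-t|}$, with $0\le\alpha<1$.

**Theorem 4.** *Assume **C1**.*

*(a) Under **C2**, the family is well posed if $\alpha\le1/p$. When $m\ge p+2$, it is well posed only if $\alpha\le1/p$.*

*(b) With exchangeable correlation $0\le\alpha<1$, $p=2$ and $m\ge4$, the family is well posed if and only if $\alpha\le2/\{(m-1)(m-2)\}$.*

The AR(1) threshold is $1/2$ for lines, $1/3$ for quadratics and $1/4$ for cubics, whatever the length of the study. A single dropout time is enough to break uniqueness above it, and the failure need not vanish with more data.

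**Theorem 5.** *Assume **C1** and **C2**, with $m\ge p+2$ and $\alpha>1/p$. For every $\tau$ sufficiently close to $0$ or $1$, there is a model with the following properties:*

1. *Subjects are independent and identically distributed. Each either completes the study or leaves after visit $p$, independently of the responses.*
2. *The responses have densities and moments of all orders, and their $\tau$-expectile at time $t$ is $x(t)^{\mathsf T}\beta_\tau$.*
3. *Almost surely, for all large $n$, equation (1) has a root that converges to $\beta_\tau$ and another that stays a fixed distance away.*

In this model the limit of $-\partial S/n$ at $\beta_\tau$ has a negative determinant. It therefore lies outside the positive definiteness condition assumed by Barry et al. (2018).

Theorem 2(c) offers a remedy. Keep the full $m\times m$ matrix $V$ for every subject, and give missing scores weight zero. Observed scores receive weight one, or the inverse-probability weights of Robins, Rotnitzky and Zhao (1995). If each visit is observed at least once, the root is then unique for every $\alpha\in[0,1)$ and every pattern of missingness.

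## 4 Application

The labor pain analysis of Barry et al. (2018) has $m=6$, $p=3$, an AR(1) working correlation and levels up to $0.9$. With complete data, uniqueness would be automatic. With monotone dropout, it is guaranteed at all levels only for $\alpha\le1/3$.

We now show, on artificial data, that it can already fail at $\tau=0.9$. Take $\alpha=0.9$. One subject completes the study with responses $(60,5,5,64,70,60)$. Three others report $(60,60)$ and leave.

Let $s_1$ be the sum of the four scores at visit 1, and $s_*$ the sum of the three leavers' scores at visit 2. Let $s_2,\dots,s_6$ be the completer's later scores. In the polynomial basis $(t-1)(t-2)/2$, $t-11$, $1$, equation (1) reads

$$
\begin{aligned}
460s_6&=90s_2+89s_3+87s_4+84s_5,\\
190s_1&=40s_6-9s_2-8s_3-7s_4-6s_5,\\
10(s_1+s_*+s_6)&=-(s_2+s_3+s_4+s_5).
\end{aligned}
$$

Three quadratic curves solve this system.

| Visit | 1 | 2 | 3 | 4 | 5 | 6 |
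|---|---|---|---|---|---|---|
| Root 1 | 59.97 | 60.33 | 60.55 | 60.65 | 60.63 | 60.47 |
| Root 2 | 59.98 | 59.71 | 60.19 | 61.41 | 63.39 | 66.12 |
| Root 3 | 59.99 | 58.80 | 60.37 | 64.72 | 71.83 | 81.71 |

Each row fixes the signs of all residuals. With those signs the system is linear and nonsingular, and the row is its rounded solution. No residual vanishes, so all three roots persist under small changes of the data and of $\alpha$. They range from a flat curve to a rise of more than twenty points. The example concerns the layout of the trial, and we make no claim about its published estimates.

## 5 Conclusion

We studied when the GEEE defines a single estimator. Unrestricted regressors require weak working correlation at extreme levels. Growth curves on a common schedule tolerate arbitrarily strong AR(1) correlation, while under dropout they tolerate exactly $\alpha\le1/p$. Keeping the full working covariance for every subject removes this restriction.

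Our results have limitations. They count roots for a given working correlation, and do not cover the joint equations in $(\beta,\alpha)$ or the convergence of an algorithm. Theorems 2 and 3 do not classify every correlation function. Dropout thresholds for other working correlations remain open.

## Supplementary material

### S1 Two lemmas

We write $\varphi$ for $\varphi_\tau$. All secant slopes of $\varphi$ lie in $[\tau_-,\tau_+]$. Hence
$$
S(\beta)-S(\beta')=-M(\beta-\beta'),\qquad M=\sum_iX_i^{\mathsf T}V_i^{-1}D_iX_i, \tag{3}
$$
with diagonal matrices $D_i$ whose entries lie in $[\tau_-,\tau_+]$.

**Lemma 1.** *Suppose that for all $\beta,\beta'$ we have $S(\beta)-S(\beta')=-M(\beta-\beta')$ for some $M$ in a fixed compact set of nonsingular matrices. Then $S$ has exactly one root.*

*Proof.* There is $c>0$ with $c\|\beta-\beta'\|\le\|S(\beta)-S(\beta')\|\le c^{-1}\|\beta-\beta'\|$. So $S$ is continuous and injective, with closed image. The image is open by invariance of domain, and therefore equals $\mathbb R^p$. ∎

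Given a family of patterns, let $X$ stack their design matrices $X_{(k)}$, and let $Z$ stack the matrices $V_{(k)}^{-1}X_{(k)}$. Assume that $X$ has rank $p$.

**Lemma 2.** *The following are equivalent:*

*(i) the family is well posed;*

*(ii) $Z^{\mathsf T}DX$ is nonsingular for every positive diagonal $D$;*

*(iii) $\det Z_I\det X_I\ge0$ for every set $I$ of $p$ rows.*

*Proof.* (ii)⇒(iii). The matrix $Z^{\mathsf T}X$ is positive definite. By connectedness, $\det Z^{\mathsf T}DX>0$ for all positive diagonal $D$. Let $D$ tend to the indicator of $I$.

(iii)⇒(i). Expand $\det M$ in (3) by the Cauchy–Binet formula. Each term is zero or a positive multiple of some $\det Z_I\det X_I$. At least one term is positive, because $M$ is positive definite when all $D_i$ are identity matrices. So $\det M>0$ for all positive $D_i$, and Lemma 1 applies.

(i)⇒(ii). Suppose that $Z^{\mathsf T}DXh=0$ with $h\neq0$, and put $u=Xh$. For $\tau$ close enough to $0$ or $1$, rescale $D$ so that its entries $d_j$ lie in $(\tau_-,\tau_+)$. Take $n$ subjects of each pattern, with $n$ so large that $d_j'=(nd_j-1)/(n-2)$ also lies in this interval.

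In row $j$, give $n-2$ subjects a response $y_j$ with $\varphi(y_j)-\varphi(y_j-u_j)=d_j'u_j$. It exists by the intermediate value theorem. Give the other two subjects responses $A_j>|u_j|$ and $-B_j<-|u_j|$, chosen so that the $n$ scores sum to zero at $\beta=0$. At $\beta=h$, these scores sum to
$$-\{\tau+(1-\tau)+(n-2)d_j'\}u_j=-nd_ju_j.$$
Thus both $0$ and $h$ are roots. ∎

### S2 Proof of Theorem 1

Put $W=V^{-1}$. For a set $A$ of visits, let $c_A(V)$ be the largest canonical correlation between $A$ and its complement. Let $J$ be diagonal, with entries $1$ on $A$ and $-1$ elsewhere. For $0\le c<1$, expanding the quadratic forms shows that $c_A(V)\le c$ if and only if
$$JVJ\preceq\frac{1+c}{1-c}\,V.$$
Inverting and conjugating by $J$ gives the same inequality for $W$. Hence $c(W)=c(V)$.

Let $D$ have entries $\tau$ on $A$ and $1-\tau$ elsewhere. Split $u=a+b$ accordingly. Then
$$u^{\mathsf T}WDu=\tau\,a^{\mathsf T}Wa+(1-\tau)\,b^{\mathsf T}Wb+a^{\mathsf T}Wb.$$
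This is positive for all $u\ne0$ exactly when $c_A(W)<2\sqrt{\tau(1-\tau)}$.

If the inequality holds for all $A$, positivity extends by convexity to all diagonal $D$ with entries in $[\tau_-,\tau_+]$. Every $M$ in (3) is then nonsingular, and Lemma 1 applies.

If it fails for some $A$, then $u^{\mathsf T}WDu=0$ for some $u\ne0$, since the form is positive on coordinate vectors. Take two subjects with $X_1=u$ and $X_2=-u$. Give both the same response, positive on $A$ and negative elsewhere. Then $S(\beta)=-2\beta\,u^{\mathsf T}WDu=0$ for all small $\beta$. ∎

### S3 Proof of Theorem 2

**Part (a).** Let $P\neq0$ and $f=V^{-1}(P(t_j))_j$. Having more than $k$ sign changes is an open condition on $f$, and positive definiteness is an open condition on $V$. By approximation, we may therefore assume that all $\sigma_j^2>0$ and that the mixture is
$$
r(s)=\sum_{l=1}^Lc_le^{-\lambda_ls},\qquad L\ge2,\quad 0<\lambda_1<\dots<\lambda_L,
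$$
where the $c_l$ are nonzero and the negative ones come first. Choose a real $\kappa$ with $c_l/(\lambda_l^2-\kappa)>0$ for all $l$.

*Step 1: extension of the kernel.* Define a positive unit vector $\xi$ and a constant $C>0$ by
$$C\xi_l^2=\frac{2\lambda_lc_l}{\lambda_l^2-\kappa},$$
and let $\Lambda=\operatorname{diag}(\lambda_l^2)$. Apply Gram–Schmidt to $\xi,\Lambda\xi,\dots,\Lambda^{L-1}\xi$ and alternate the signs. This gives an orthogonal matrix $O$ with $Oe_1=\xi$, such that $H=O^{\mathsf T}\Lambda O$ is tridiagonal with strictly negative entries next to the diagonal. As $H$ is also positive definite, all entries of $H^{-1}$ are positive.

Define the vector function
$$G(x)=O^{\mathsf T}\big(c_le^{-\lambda_l|x|}/\xi_l\big)_{l=1}^L.$$
Then $G_1(x)=r(|x|)$, $G''=HG$ away from $0$, and $G$ vanishes at infinity. Furthermore,
$$G'(0+)-G'(0-)=-C(H-\kappa I)e_1. \tag{4}$$
So $G_2'$ jumps strictly upward at $0$, and $G_l$ is $C^2$ for $l\ge3$.

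*Step 2: extension of the polynomial.* Put $\Pi_1=P$. For $l<L$, solve $\Pi_l''=(H\Pi)_l$ for $\Pi_{l+1}$. This gives a vector $\Pi$ of polynomials and a polynomial $Q$, all of degree at most $k$, with
$$-\Pi''+H\Pi=Qe_L.$$
The coefficients of $x^k$ in $\Pi$ form the vector $qH^{-1}e_L$, where $q$ is the coefficient of $x^k$ in $Q$. The first of them is nonzero. Hence $q\ne0$, and they all have the sign of $q$.

Set
$$w(x)=\Pi(x)-\sum_jf_jG(x-t_j).$$
By the definition of $f$, we have $w_1(t_j)=\sigma_j^2f_j$. Let $a=H^{-1}\mathbf 1$, which is positive. On the strip $\mathbb R\times[1,L]$, define $v(x,l)=w_l(x)/a_l$ at integer heights and interpolate linearly in between.

*Step 3: nodal domains reach the top.* Let $\Omega$ be a connected component of $\{v>0\}$ for which $J=\{j:(t_j,1)\in\Omega\}$ is nonempty. We claim that $\Omega$ contains a point $(x,L)$ with $Q(x)>0$.

For large $|x|$, all $w_l(x)$ have the sign of $Q(x)$. This proves the claim when $\Omega$ is unbounded.

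Suppose now that $\Omega$ is bounded and that the claim fails. Put
$$
U(x)=\sum_{j\in J}f_jG(x-t_j),\qquad h_l(x)=w_l(x)\,\mathbb 1\{(x,l)\in\Omega\}+U_l(x).
$$
The function $h$ is continuous and vanishes at infinity. We show that $h\le0$.

Otherwise $h_l(x)/a_l$ attains a maximum $K>0$ at some $(x,l)$. Let $\eta=w+U$ if $(x,l)\in\Omega$, and $\eta=U$ if not. In both cases $\eta_l\le h_l$ near $x$, with equality at $x$. Also $\eta_{l\pm1}(x)\le h_{l\pm1}(x)$. Indeed, if $(x,l)\in\Omega$, then any vertical neighbor at which $w$ is positive also lies in $\Omega$. Therefore $\eta_l$ has a local maximum at $x$, and
$$(H\eta(x))_l\ge K(Ha)_l=K.$$

A kink of $\eta_l$ at $x$ would require $x=t_j$ and $l\in\{1,2\}$. There are two cases.

- If $(x,l)\in\Omega$, then $\eta=\Pi-\sum_{i\notin J}f_iG(\cdot-t_i)$. For $l=1$ we have $j\in J$, so there is no kink. For $l=2$ and $j\notin J$, we have $f_j\le0$, since otherwise $v$ would be positive on $\{t_j\}\times[1,2]$. By (4), $\eta_2'$ can only jump upward.
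- If $(x,l)\notin\Omega$, then $\eta=U$. For $l=1$ we have $j\notin J$, so there is no kink. For $l=2$ and $j\in J$, we have $f_j>0$, and again the jump is upward.

An upward jump of the derivative is impossible at a local maximum. So $\eta_l$ is $C^2$ near $x$, and
$$-\eta_l''(x)+(H\eta(x))_l\ge K>0.$$
The left side equals $Q(x)$ if $l=L$ and $(x,L)\in\Omega$, and equals zero otherwise. This contradicts our supposition, so $h\le0$.

For $i\in J$, the inequality $h_1(t_i)\le0$ reads $\sum_{j\in J}V_{ij}f_j\le0$. Multiplying by $f_i>0$ and summing over $J$ contradicts the positive definiteness of $V$. The claim follows. Replacing $P$ by $-P$ gives the corresponding claim for $\{v<0\}$.

*Step 4: counting.* Suppose that $f$ alternates strictly in sign at indices $j_0<\dots<j_N$. By Step 3, each $(t_{j_i},1)$ is joined to a point $(x_i,L)$ by a path on which $v$ has the sign of $f_{j_i}$, and $Q(x_i)$ has that sign too. Consecutive paths are disjoint. Disjoint paths crossing a strip have their endpoints in the same order on both sides, so $x_0<\dots<x_N$. Thus $Q$ has at least $N$ sign changes, and $N\le k$.

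**Parts (b) and (c).** Let $Z=V^{-1}X$. By (a), each vector $Zb$ has at most $p-1$ sign changes. This persists after adding $X\Gamma X^{\mathsf T}$, because $(V+X\Gamma X^{\mathsf T})f=Xb$ implies $Vf=X(b-\Gamma X^{\mathsf T}f)$.

Let $D$ be positive diagonal, $b\ne0$ and $f=Zb$. Choose a polynomial $\pi$ of degree at most $p-1$ with $\pi(t_j)f_j>0$ whenever $f_j\neq0$. Then $\sum_j\pi(t_j)d_jf_j>0$, so $X^{\mathsf T}DZb\ne0$. Conditions (ii) and (iii) of Lemma 2 therefore hold.

Put $s_j(\mu)=\sum_iw_{ij}\varphi(y_{ij}-\mu)$, with unit weights for part (b). Then
$$S(\beta)=Z^{\mathsf T}\big(s_j(x(t_j)^{\mathsf T}\beta)\big)_j.$$
The secant slopes of $-s_j$ lie in a compact subset of $(0,\infty)$, so Lemma 1 gives a unique root. Since $s_j(\widehat\mu_j)=0$, the root satisfies $Z^{\mathsf T}D(\widehat\mu-X\widehat\beta_\tau)=0$ for some positive diagonal $D$. As in Jacobi (1841), Cramer's rule and the Cauchy–Binet formula give (2), with
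$$\omega_I\propto\det Z_I\det X_I\prod_{j\in I}d_j\ge0. \qquad ∎$$

### S4 Proof of Theorem 3 and of the classification

Take the schedule $0=t_0<t_1<\dots<t_p$. The vector with entries $\ell_j=1/\prod_{i\ne j}(t_j-t_i)$ spans the orthogonal complement of the columns of $X$. Put $g=V\ell$, so that $\sum_j\ell_jg_j>0$.

Suppose that $\ell_0g_0<0$. Then there are $d_j>0$ with $\sum_j\ell_jg_j/d_j=0$. Hence $D^{-1}g=Xh$ for some $h\ne0$, and $Z^{\mathsf T}DXh=X^{\mathsf T}\ell=0$. By Lemma 2, well-posedness therefore forces $\ell_0g_0\ge0$.

The sign of $\ell_0$ is $(-1)^p$. In divided differences, $g_0=r[0,t_1,\dots,t_p]=-\gamma[t_1,\dots,t_p]$. We obtain
$$(-1)^{p-1}\gamma[t_1,\dots,t_p]\ge0.$$
For $p=2$, this says that $\gamma$ is nonincreasing. If it holds for all $p$, then $\gamma$ is nonnegative with finite differences of alternating signs. By Bernstein's theorem, such a function is completely monotone (Widder, 1941, Chapter IV). ∎

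For the table, the damped exponential with $\theta\le1$ and the Matérn correlation with smoothness at most $1/2$ are completely monotone, so Theorem 2 applies. For larger parameters, $\gamma(s)\to0$ as $s\downarrow0$, so $\gamma$ is not nonincreasing.

For two components, $c_2\ge0$ gives **B2**. In general, $\gamma$ is the Laplace transform of $\mu\mapsto\nu((\mu,\infty))$, which equals $c_2$ between the two decay rates. Thus $\gamma$ is not completely monotone when $c_2<0$.

### S5 Proof of Theorem 4

Let $\Delta(t)=\prod_{i<j}(t_j-t_i)$, and let $e_J$ be the indicator vector of $J\subset\{1,\dots,p\}$.

**Lemma 3.** *For integers $t_1<\dots<t_p$ and $z_1,\dots,z_p\in[0,1/p]$,*
$$\det\big[x(t_j)-z_j\,x(t_j+1)\big]_{j=1}^p\ge0 .$$

*Proof.* By multilinearity, the determinant is $\sum_{k=0}^p(-1)^ka_k$, where
$$a_k=\sum_{|J|=k}z^J\Delta(t+e_J),\qquad z^J=\prod_{j\in J}z_j.$$
Every term is nonnegative, because $t+e_J$ is nondecreasing. It suffices to prove $a_{k+1}\le a_k$.

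We use the identity
$$\sum_{j=1}^p\Delta(s+e_j)=p\,\Delta(s). \tag{5}$$
It holds because the left side is an antisymmetric polynomial with top-degree part $p\Delta$. When $s$ is a strictly increasing integer vector, all terms in (5) are nonnegative.

Let $|J|=k+1$ with $\Delta(t+e_J)>0$, and put $J'=J\setminus\{\min J\}$. Then $t+e_{J'}$ is strictly increasing. Indeed, a tie would require $j\in J'$, $j+1\notin J'$ and $t_{j+1}=t_j+1$, and the same tie would then occur in $t+e_J$. Consequently,
$$
a_{k+1}\le\frac1p\sum_{\substack{|J'|=k\\ \Delta(t+e_{J'})>0}}z^{J'}\sum_{j=1}^p\Delta(t+e_{J'}+e_j)=a_k. \qquad ∎
$$

**Part (a).** For a polynomial $v$ of degree less than $p$, put
$$g(t)=v(t)-\alpha v(t-1),\qquad L_{t,z}=g(t)-z\,g(t+1).$$
The map $v\mapsto g$ is triangular with determinant $(1-\alpha)^p>0$. We may therefore compute the signs of minors of $Z$ in the coefficients of $g$. In these coefficients, $L_{t,z}$ is the row $x(t)-z\,x(t+1)$.

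Consider a subject whose last visit is $k$. By the tridiagonal form of the AR(1) inverse, the entries of $(1-\alpha^2)V_{(k)}^{-1}(v(1),\dots,v(k))^{\mathsf T}$ are as follows.

| Visit | Entry |
|---|---|
| $1<t<k$ | $L_{t,\alpha}$ |
| $t=k>1$ | $L_{t,0}$ |
| $t=1<k$ | $v(1)-\alpha v(2)=\sum_{j\ge0}\alpha^jL_{1-j,\alpha}$ |
| $t=k=1$ | $(1-\alpha^2)v(1)=L_{1,0}+\sum_{j\ge1}\alpha^jL_{1-j,\alpha}$ |

The two series converge absolutely and telescope.

Take a set $I$ of $p$ rows. If two of them share a time, then $\det X_I=0$. Otherwise order them by time, so that $\det X_I>0$. By the table, $\det Z_I$ is a nonnegative combination of determinants of the form in Lemma 3, with $z_j\in\{0,\alpha\}$. If $\alpha\le1/p$, Lemma 2(iii) holds.

Now let $m\ge p+2$. Take the rows at times $2,\dots,p-1$ and $p+1$ from a completer, and the row at time $p$ from a subject who leaves after that visit. They are
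$$L_{2,\alpha},\ \dots,\ L_{p-1,\alpha},\ L_{p,0},\ L_{p+1,\alpha}.$$
Row operations reduce the first $p-1$ of them to $x(2),\dots,x(p)$. Their determinant is therefore
$$
\Delta(2,\dots,p,p+1)-\alpha\Delta(2,\dots,p,p+2)=(1-\alpha p)\,\Delta(2,\dots,p+1), \tag{6}
$$
by (5). This is negative when $\alpha>1/p$, so Lemma 2(iii) fails.

**Part (b).** Put $\rho=\alpha/(1-\alpha)$. For exchangeable correlation, the row of $Z$ at time $t$ for a subject with last visit $k$ is a positive multiple of $(1,\theta_{t,k})$, where
$$\theta_{t,k}=t+\tfrac12\rho\,k(2t-1-k).$$
This is nonincreasing in $k\ge t$. Lemma 2(iii) is thus equivalent to $\theta_{t,t}\le\theta_{t+1,m}$ for $1\le t<m$, that is,
$$\rho\{(m-t)^2-m-t\}\le2.$$
The strongest constraint occurs at $t=1$. It is $\rho\,m(m-3)\le2$, which is the stated bound. ∎

### S6 Proof of Theorem 5

Let a subject complete the study with probability $\delta$, and leave after visit $p$ otherwise. Let $X$ now be the design of a completer. Let $\overline Z$ be the expectation of $V_i^{-1}X_i$, padded with zero rows to size $m\times p$.

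For $I=\{2,\dots,p+1\}$, the rows of $(1-\alpha^2)\overline Z_I$ are
$$L_{2,\alpha},\ \dots,\ L_{p-1,\alpha},\ L_{p,\delta\alpha},\ \delta L_{p+1,\alpha}.$$
By (6) and continuity, $\det\overline Z_I<0$ for small $\delta>0$. Fix such a $\delta$. A positive diagonal $D$ close to the indicator of $I$ then satisfies $\det\overline Z^{\mathsf T}DX<0$. For $\tau$ close enough to $0$ or $1$, rescale $D$ so that all $d_t\in(\tau_-,\tau_+)$.

Choose $\pi_t\in(0,1)$ with $\tau\pi_t+(1-\tau)(1-\pi_t)=d_t$. Let $\varepsilon_t$ have a two-sided exponential law with $\Pr(\varepsilon_t>0)=\pi_t$, its two scales chosen so that $\mathbb E\varphi(\varepsilon_t)=0$. The errors can have any copula. Put $y_t=x(t)^{\mathsf T}\beta_\tau+\varepsilon_t$ and
$$F(h)=-\mathbb E\,S(\beta_\tau+h)/n.$$
Then $F$ is $C^1$, $F(0)=0$ and $F'(0)=\overline Z^{\mathsf T}DX$. So $0$ is the only zero of $F$ in a small closed ball $B_0$, and the Brouwer degree of $F$ on $B_0$ is $-1$.

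Each AR(1) precision matrix $W$ has nonpositive off-diagonal entries. Writing $u=u_+-u_-$ in positive and negative parts, we have $u_+^{\mathsf T}Wu_-\le0$. Hence
$$
u^{\mathsf T}W\varphi(u)=\tau\,u_+^{\mathsf T}Wu_++(1-\tau)\,u_-^{\mathsf T}Wu_--u_+^{\mathsf T}Wu_-\ \ge\ \tau_-\,u^{\mathsf T}Wu .
$$
Since $\varphi$ is Lipschitz, it follows that $h^{\mathsf T}F(h)\ge c\|h\|^2-O(\|h\|)$ for some $c>0$. Thus $F$ has degree $+1$ on a large ball $B_1\supset B_0$.

The functions $F_n(h)=-S(\beta_\tau+h)/n$ are uniformly Lipschitz. By the strong law of large numbers, they converge almost surely to $F$, uniformly on $B_1$. The degree is stable under small uniform perturbations and additive over domains, and a nonzero degree implies a zero (Deimling, 1985, Chapter 1). For all large $n$, $F_n$ therefore has degree $-1$ on $B_0$ and degree $2$ on $B_1\setminus B_0$, so it has a zero in each set. The zeros in $B_0$ converge to $0$, which is the only zero of $F$ there. ∎
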